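# The Price of Averaging in Private Adaptive Optimization with Delayed Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

The DP² method of Li et al. averages $s$ noisy gradients before updating its preconditioner, with the aim of doing without auxiliary data. We study how far this design can be improved. We consider convex problems on the unit ball whose independently sampled gradients lie in an unknown centered, axis-aligned ellipsoid of bounded size. We allow every method that rescales gradients coordinate-wise before adding noise and learns the rescaling only from such averages.

For $T$ steps, batch size $b$ and noise multiplier $\sigma\ge b$, put $N=b\sqrt T/\sigma$. A method that knows the ellipsoid has error $O(1/N)$. When $\sigma^2s\le N^{8/9}$ and the dimension is at least a constant times $N$, we prove that the optimal error without this knowledge is $(\sigma^2s)^{1/8}/N$, up to logarithmic factors. In this regime, both averaging and large batches therefore have a polynomial cost. The cost disappears if gradient magnitudes are privatized alongside the gradients, with the same delay and privacy guarantee.

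## 1 Introduction

A good preconditioner lets a private optimizer add little noise to coordinates where gradients are small or rare. Such preconditioners are often obtained from auxiliary data [4, 17]. Li et al. [18] instead recycle the noisy gradients that training already releases. Their method, DP², averages $s$ of them to reduce noise, squares the average, and uses it to rescale later gradients before clipping. This raises the question: **how well can any method learn gradient geometry from its own averaged gradients?**

The difficulty comes from coordinates that are often nonzero but have mean zero. They use up the clipping budget, and they show up in a released gradient mainly through its variance. Averaging $s$ releases keeps the information about means, but loses a factor $s$ of the information about small variances. We show that this loss determines the optimal error over a polynomial range of delays.

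**Contributions.** We work with independently sampled gradients in an unknown axis-aligned ellipsoid (Assumptions 1 and 2), with $\sigma\ge1$ and $N=b\sqrt T/\sigma$.

- In dimension $\Omega(N)$, every recycling method (Definition 2) has worst-case error $\Omega(\min\{(\sigma^2s)^{1/8},N^{1/9}\}/N)$. This holds for linear objectives and arbitrary preconditioner and update rules.
- We give a recycling method for general convex objectives that matches this bound up to logarithms when $b\le\sigma$ and $\sigma^2s\le N^{8/9}$.
- In the same regime, also releasing magnitudes gives error $\tilde O(1/N)$.
- Li et al. analyze a constant number of preconditioner updates. For that case, with $b\le\sigma$ and a gradient distribution that may drift, the optimal recycling error in high dimension is $\tilde\Theta(N^{-4/5})$.

## 2 Background and Related Work

**Definition 1 (Differential privacy [10]).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(x)\in O)\le e^\varepsilon\Pr(\mathcal M(x')\in O)+\delta$ for every event $O$ and all datasets $x,x'$ that differ in one example.

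**Private Adaptive Optimization.** Asi et al. [4] obtain dimension-free rates for a known ellipsoid. Their procedure for unknown geometry needs a generalized linear model, bounded moment ratios and $n\gtrsim\sqrt d/\varepsilon$ examples. Ghazi et al. [14] obtain the rate $\tilde O((\varepsilon n)^{-1/2})$ for gradients bounded in $\ell_1$. Ganesh et al. [11] argue for rescaling before privatizing, and explain how noise degrades second-moment estimates. They leave aside the option of squaring before averaging. Selecting coordinates by noisy counts appears in [13].

**Lower Bounds.** Unknown diagonal covariance is costly in private Gaussian mean estimation [8, 12]. There the mean can be far larger than the spread of the data, whereas our ellipsoid is centered at zero. Lower bounds for optimization through private channels appear in [2, 20], but they do not concern learning a preconditioner. Our proof builds on coordinate-wise arguments for interactive protocols [3, 9] and on moment expansions for Gaussian mixtures [5].

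**Notation.** We write $\|\cdot\|$ for the Euclidean norm. Absolute values and quotients of vectors are coordinate-wise. The $T$ steps form $K$ *blocks* of length $s$, and

$$K=T/s,\qquad B=bs,\qquad S=\sigma\sqrt s,\qquad N=\frac{b\sqrt T}{\sigma}=\frac{B\sqrt K}{S}.$$

We assume $\sigma\ge1$ and $N\ge1$ throughout. Under the usual calibration of DP-SGD [1], $N$ is proportional to $\varepsilon n/\sqrt{\log(1/\delta)}$. The symbols $\tilde O$, $\tilde\Theta$ and $\lesssim$ hide powers of $\log(2dbT)$.

## 3 Learning Preconditioners from Averaged Gradients

We first define the class of methods, and then give the member of it that attains our upper bound.

### 3.1 Recycling methods

A *privatizer* is a possibly randomized map $\phi$ from $\mathbb R^d$ to the unit ball of $(\mathbb R^q)^d$, for some finite $q$. Its randomness $\omega$ is drawn afresh for each example. At step $t$, the method chooses a point $w^t$, gradients $g^{1,t},\dots,g^{b,t}$ are sampled there, and the method observes

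$$Y^t=\sum_{i=1}^b\phi(g^{i,t})+\mathcal N(0,\sigma^2I).$$

The privatizer is *diagonal* if its $j$-th component has the form

$$\phi_j(g)=g_j\,h_j(|g|,\omega)\in\mathbb R^q .$$

The multiplier $h_j$ may depend on the magnitudes of all coordinates.

**Definition 2.** A *delay-$s$ method* uses one privatizer per block. It chooses this privatizer from a random seed and the averages of $Y^t$ over each earlier block. Its iterates and output lie in the unit ball and may depend on all earlier releases individually. It is a *recycling method* if all its privatizers are diagonal.

DP² with $s_1=s_2=s$ and projected iterates is a recycling method, with $\phi(g)=\mathrm{clip}(g/D^t,C)/C$. So are its AdaGrad and Yogi variants. Diagonal privatizers also cover normalization, per-layer and per-coordinate clipping, signs and top-$k$ sparsification. They exclude centering or rotating the gradient [15, 21] and releasing its magnitudes.

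### 3.2 An algorithm that sorts coordinates by frequency

Our algorithm keeps frequent and rare coordinates in separate groups and normalizes each group separately. A coordinate is promoted when it keeps appearing in a group that is too crowded, in the spirit of Winnow [19]. Let $L=\lceil\log_2(2dbT)\rceil$ and $\lambda=C_0L$, where $C_0$ is a large absolute constant.

**Splitting a gradient.** For $\tau\in\{1,\frac12,\dots,2^{-L}\}$, let $y^\tau_j(g)$ be $\operatorname{sign}(g_j)$ times the binary digit of $|g_j|$ of weight $\tau$. Each pair $(\tau,j)$ has a *level* in $\{0,1,2,4,\dots,2^L\}$. The table of levels is our preconditioner.

A *class* is a triple $c=(\tau,\ell,k)$, where $\ell$ is a level and $k\in\{1,2,4,\dots,2^L\}$. There are $Q=O(L^3)$ classes. Restrict $y^\tau(g)$ to the coordinates of level $\ell$. Let $y^c(g)$ be this restriction if its number of nonzeros lies in $(k/2,k]$, and zero otherwise. The class is *overfull* if $k>\ell$.

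**Probing.** For each block, draw independent mask bits $\xi_{c,j}\sim\mathrm{Bernoulli}(1/k)$. The probe $x^c(g)$ keeps the first nonzero entry of $y^c(g)$ with $\xi_{c,j}=1$, multiplied by a fresh random sign. All its other entries are zero. The privatizer is

$$\phi(g)=\frac1{\sqrt{2Q}}\Big(\frac{y^c(g)}{\sqrt k},\;x^c(g)\Big)_c. \tag{1}$$

Put $\bar\sigma=\sqrt{2Q}\,\sigma$, $\bar S=\bar\sigma\sqrt s$ and $\nu_c=\tau\bar\sigma\sqrt k/b$. Rescaling the releases gives, for each step and each block respectively,

$$\tilde u^{t,c}=u^{t,c}+\mathcal N(0,\nu_c^2I),\quad\text{where } u^{t,c}=\frac\tau b\sum_i y^c(g^{i,t}),$$

$$z^c=\frac1{\bar S}\sum_{t\text{ in block}}\ \sum_i x^c(g^{i,t})+\mathcal N(0,I).$$

**Algorithm 1** (step size $\eta$). Start with $w^1=0$, all levels and statistics zero, and all pairs $(c,j)$ closed. Put $\gamma_c=\eta\nu_c\sqrt T$ and $\Theta_k=\lambda(1+\sqrt{K/k})$. For each block:

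1. Draw the masks and form the privatizer (1).
2. For each step $t$ of the block:
   - Call $(c,j)$ *used* if it is open or $|w^t_j|>\gamma_c$. Otherwise call it *skipped*.
   - Set $\hat g^t_j=\sum_{c:(c,j)\text{ used}}\tilde u^{t,c}_j$. Let $w^{t+1}$ be the projection of $w^t-\eta\hat g^t$ onto the unit ball.
   - For each skipped pair, add $\tilde u^{t,c}_j$ and $\tilde u^{t,c}_jw^t_j/\gamma_c$ to its two running sums. Open the pair permanently if either sum exceeds $2\lambda\nu_c\sqrt T$ in absolute value.
3. For each overfull $c=(\tau,\ell,k)$ and each $j$, add $\xi_{c,j}((z^c_j)^2-1)$ to $V_{c,j}$. If $V_{c,j}\ge\Theta_k$, the pair *fires*: raise the level of $(\tau,j)$ to $k$ if it is lower.

Return $\frac1T\sum_{t=1}^Tw^t$.

The privatizer is diagonal, and the levels depend only on masks and block averages. Algorithm 1 is therefore a recycling method.

**Privacy guarantees.** The map (1) has norm at most one on every input and is chosen from earlier releases. Hence the privacy accounting of DP-SGD with the same $T,b,\sigma$ applies, with no assumption on the gradients.

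## 4 Convergence Analysis

The *error* of a method with output $\hat w$ is $\mathbb EF(\hat w)-\min_{\|w\|\le1}F(w)$.

**Assumption 1 (Stochastic gradients).** $F$ is convex. Given the past, the gradients at step $t$ are independent draws from a law $P(w^t)$ whose mean is a subgradient of $F$ at $w^t$. In a *drifting* problem, this law may also depend on $t$.

**Assumption 2 (Unknown ellipsoid).** There is a positive vector $D$ with $\|D\|\le1$ such that every gradient satisfies $\|g/D\|\le1$.

The constant in $\|D\|\le1$ is a normalization of a known upper bound. Assumption 2 implies $\|g\|_1\le1$. We let $G\le1$ be any known bound on $\|g\|$.

We model ideal auxiliary data by revealing $D$. The privatizer $g/D$ then yields unbiased gradients with second moment at most $G^2+\sigma^2/b^2$. Projected SGD thus has error

$$O\big(G/\sqrt T+1/N\big). \tag{2}$$

The privacy term $1/N$ dominates whenever $b\le\sigma$.

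### 4.1 The price of averaging

**Theorem 1 (Lower bound).** Let $d\ge2002N$. For every delay-$s$ recycling method, there is a problem satisfying Assumptions 1 and 2 on which its error is at least

$$c_0\,\frac{\min\{(\sigma^2s)^{1/8},\,N^{1/9}\}}{N},$$

where $c_0>0$ is absolute. The objective is linear, and the gradient law depends on neither $w$ nor $t$.

**Theorem 2 (Convergence of Algorithm 1).** Let Assumptions 1 and 2 hold, possibly with drift. Put

$$\rho=\min\{s^{1/8}(\sigma+b/\sigma)^{1/4},\,N^{1/5}\},\qquad \eta=\frac1{G\sqrt T+T\rho/N}.$$

Then Algorithm 1 has error $\tilde O(G/\sqrt T+\rho/N)$.

The lower bounds are proved in Appendix A and the upper bounds in Appendix B. Combining the two theorems gives our main result.

**Corollary 1.** Let $b\le\sigma$, $\sigma^2s\le N^{8/9}$ and $d\ge2002N$. Under Assumptions 1 and 2, the minimax error of delay-$s$ recycling methods is

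$$\tilde\Theta\big((\sigma^2s)^{1/8}/N\big).$$

For $b>\sigma$, in the same range of $s$, the two bounds differ only by logarithms, a factor $(1+b/\sigma^2)^{1/4}$ and the non-private term $G/\sqrt T$.

**Delay and batch size.** At fixed $N$, delay and noise enter Corollary 1 only through $\sigma^2s$. A large batch therefore acts like a delay. For example, take $s=1$, $T=N^2$ and $b=\sigma\le N^{4/9}$. The benchmark (2) is $O(1/N)$ for all these $b$, while the optimal recycling error is $\tilde\Theta(b^{1/4}/N)$. For DP-SGD itself, larger batches are known to help [7, 22].

**Scope of the lower bound.** Theorem 1 applies to training on fresh examples. It also applies to repeated sampling from a dataset of size $O(N)$ if per-example gradients may be randomized (Appendix A.2). We do not prove it for many passes over such a small dataset with deterministic per-example gradients. The upper bounds cover all of these settings.

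### 4.2 Separating averaging from staleness

A delayed preconditioner is both averaged and stale. The next result shows that staleness is not the cause of the loss in Corollary 1.

**Theorem 3 (Releasing magnitudes).** Under Assumptions 1 and 2, possibly with drift, there is a delay-$s$ method with non-diagonal privatizers whose error is

$$\tilde O\Big(\frac G{\sqrt T}+\frac{1+(N/K)^{1/5}}N\Big).$$

The method replaces the probe $x^c(g)$ by $|y^c(g)|/\sqrt k$. Under the conditions of Corollary 1 we have $T\ge N^2$ and hence $K\ge N$, so its error is $\tilde O(1/N)$.

Staleness does matter when there are few blocks and the gradient law drifts.

**Theorem 4 (Few updates).** Let $K\le N$ and $d\ge2002N$. Every delay-$s$ recycling method has error at least $c_0N^{-4/5}K^{-1/5}$ on some drifting problem that satisfies Assumptions 1 and 2 and has a linear objective.

The convex guarantee of [18] takes $s=\upsilon T$ for a constant $\upsilon$. For that choice and $b\le\sigma$, Theorems 2 and 4 give the optimal recycling error $\tilde\Theta(N^{-4/5})$ over drifting problems with $d\ge2002N$.

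## 5 Comparison with Existing Guarantees

The convex bound for DP² grows polynomially with $d$, because its SGD steps add isotropic noise. Under Assumption 2, Theorem 2 depends on $d$ only through logarithms and holds for every delay. With no delay, it gives the following.

**Corollary 2.** Consider empirical risk minimization over the unit ball with $n$ convex losses whose subgradients satisfy Assumption 2. For $\varepsilon\le1$ and $\delta\le1/2$, there is an $(\varepsilon,\delta)$-DP algorithm that does not know $D$ and has error at most $\mathrm{polylog}(dn/\delta)/(\varepsilon n)$.

Up to logarithms, this is the known-ellipsoid rate of [4]. It needs none of the conditions that [4] uses for unknown geometry. To our knowledge, the best earlier nearly dimension-free bound that applies under Assumption 2 alone is the $\tilde O((\varepsilon n)^{-1/2})$ of [14].

These worst-case results are consistent with the experiments of [18], where a moderate delay helps one particular preconditioner rule.

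## 6 Conclusion and Future Work

In the regime of Corollary 1, learning a diagonal rescaling from averaged gradients costs a factor $(\sigma^2s)^{1/8}$, and privatizing magnitudes removes this cost. For $\sigma^2s>N^{8/9}$ our bounds do not match in general. Without drift, they place the largest possible factor between $N^{1/9}$ and $N^{1/5}$, and we leave its value open. It would also be useful to treat centered privatizers and correlated noise [16].

## References

1. M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
2. J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? NeurIPS, 2021.
3. J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS, 2023.
4. H. Asi, J. Duchi, A. Fallah, O. Javidbakht, K. Talwar. Private adaptive gradient methods for convex optimization. ICML, 2021.
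5. A. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. Mathematical Statistics and Learning, 2020.
6. R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
7. S. De, L. Berrada, J. Hayes, S. Smith, B. Balle. Unlocking high-accuracy differentially private image classification through scale. arXiv:2204.13650.
8. Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS, 2024.
9. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
10. C. Dwork, A. Roth. The Algorithmic Foundations of Differential Privacy. 2014.
11. A. Ganesh, B. McMahan, A. Thakurta. On design principles for private adaptive optimizers. arXiv:2507.01129.
12. R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
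13. B. Ghazi et al. Sparsity-preserving differentially private training of large embedding models. NeurIPS, 2023.
14. B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881.
15. A. Gilani, N. Tasnim, L. Sankar, O. Kosut. GeoClip: geometry-aware clipping for differentially private SGD. NeurIPS, 2025.
16. P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
17. T. Li, M. Zaheer, S. Reddi, V. Smith. Private adaptive optimization with side information. ICML, 2022.
18. T. Li, M. Zaheer, Z. Liu, S. Reddi, B. McMahan, V. Smith. Differentially private adaptive optimization with delayed preconditioners. ICLR, 2023.
19. N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
20. M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
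21. V. Pichapati, A. Suresh, F. Yu, S. Reddi, S. Kumar. AdaCliP: adaptive clipping for private SGD. arXiv:1908.07643.
22. O. Räisä, J. Jälkö, A. Honkela. Subsampling is not magic: why large batch sizes work for differentially private stochastic optimisation. ICML, 2024.

## Appendix A: Proofs of the Lower Bounds

### A.1 Three lemmas

We use the squared Hellinger distance $H^2=\frac12\int(\sqrt p-\sqrt{p'})^2=1-\int\sqrt{pp'}$. It satisfies $\mathrm{TV}\le\sqrt{2H^2}$. The case $M=1$ of the first lemma is a standard expansion; see [5].

**Lemma 1.** Let $X,X'$ be random vectors in a Euclidean unit ball. Put $\mu=\mathbb EX$ and

$$\Delta_r=\mathbb E(X'-\mu)^{\otimes r}-\mathbb E(X-\mu)^{\otimes r}.$$

Add $\mathcal N(0,v^2I)$, with $v\ge1$, to a sum of $M$ independent copies of $X$, and do the same for $X'$. The two resulting laws satisfy

$$H^2\le M^2\sum_{r\ge1}\frac{\|\Delta_r\|^2}{r!\,v^{2r}}.$$

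*Proof.* $H$ is a metric and does not increase when an independent vector is added. Replacing one summand at a time reduces the claim to $M=1$.

Translate by $-\mu$ and take densities with respect to $\mathcal N(0,v^2I)$. They are $p=\mathbb E\,e_{X-\mu}$ and $p'=\mathbb E\,e_{X'-\mu}$, where

$$e_x(z)=\exp\big(\langle z,x\rangle/v^2-\|x\|^2/(2v^2)\big).$$

Jensen's inequality and $\mathbb E\|X-\mu\|^2\le1$ give $p\ge e^{-1/2}$. Hence $H^2\le\frac12\int(p-p')^2/p\le\int(p-p')^2$. Finally, expand the square using

$$\int e_xe_y=e^{\langle x,y\rangle/v^2}=\sum_{r\ge0}\frac{\langle x^{\otimes r},y^{\otimes r}\rangle}{r!\,v^{2r}}.\qquad\blacksquare$$

**Lemma 2.** Let $\mathbb P,\mathbb P'$ be laws of a finite sequence, each specified by transition kernels. Let $H_t^2$ be the squared Hellinger distance between the two kernels at step $t$, as a function of the history. Then

$$\mathrm{TV}(\mathbb P,\mathbb P')\le0.1+\mathbb P\Big(\sum_tH_t^2>\tfrac1{200}\Big).$$

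*Proof.* Let $\mathbb P''$ use the kernel of $\mathbb P'$ while $\sum_{t'\le t}H_{t'}^2\le1/200$, and the kernel of $\mathbb P$ afterwards. Along every history, the squared distances between the kernels of $\mathbb P$ and $\mathbb P''$ sum to at most $1/200$.

Backward induction on the affinity $1-H^2$, using $(1-x)(1-y)\ge1-x-y$, gives $H^2(\mathbb P,\mathbb P'')\le1/200$. Thus $\mathrm{TV}(\mathbb P,\mathbb P'')\le0.1$.

The laws $\mathbb P'$ and $\mathbb P''$ agree on subsets of $E=\{\sum_tH_t^2\le1/200\}$. So every event $O$ satisfies $\mathbb P(O)\le\mathbb P'(O\cap E)+0.1+\mathbb P(E^c)$. $\blacksquare$

**Lemma 3.** Let $I$ be a uniform $k$-subset of a set of size $m+1\ge2k$. For every vector-valued $\psi(I)$,

$$\sum_j\big\|\mathbb E[\psi\mid j\notin I]-\mathbb E\psi\big\|^2\le\frac{2k}m\,\mathbb E\|\psi\|^2.$$

*Proof.* Put $p=k/(m+1)\le1/2$. The $j$-th difference equals $-\mathbb E[\psi\,(1_{j\in I}-p)]/(1-p)$. The covariance matrix of the indicators has operator norm $(1-p)k/m$. Applying this to each coordinate of $\psi$ gives

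$$\sum_j\big\|\mathbb E[\psi\,(1_{j\in I}-p)]\big\|^2\le(1-p)\frac km\,\mathbb E\|\psi\|^2.$$

Divide by $(1-p)^2$. $\blacksquare$

### A.2 Proof of Theorem 1

**Step 1: The instance.** Set

$$k=\big\lfloor\min\{S^{1/2},N^{2/9}\}\big\rfloor,\quad m=\big\lceil1000N/k^{3/2}\big\rceil,\quad d_0=2km,\quad\tau=\frac1{2\sqrt{d_0}}.$$

Then $m\ge2k$, $S^2\ge k^4$, and

$$k^4\le2000N/\sqrt k\le d_0\le2002N/\sqrt k.$$

Only the first $d_0$ coordinates will have nonzero gradients.

For $J\subset[d_0]$ and $\theta\in\{\pm1\}^{d_0}$, define a gradient law $P_{J,\theta}$ as follows. Independently draw a uniform $k$-subset $I\subset J$ and a uniform *signal index* $i\in[d_0]$. Set $g_i=\tau\theta_i$. Give the coordinates in $I\setminus\{i\}$ independent uniform values $\pm\tau$, and set all others to zero.

The hard instance has $\theta$ uniform and $J$ an independent uniform $m$-subset. Take $D_l^2=2k\tau^2$ on $J$ and $D_l^2=2\tau^2$ on $[d_0]\setminus J$. Then $\|g/D\|^2\le\frac12+\frac12$ and $\sum_{l\le d_0}D_l^2\le3/4$. Small positive entries on the remaining coordinates give Assumption 2.

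The objective is $F(w)=\tau\langle\theta,w\rangle/d_0$. For $\|w\|\le1$,

$$F(w)-\min F=\frac{1+\langle\theta,w\rangle/\sqrt{d_0}}{2d_0}\ge\frac{\|w+\theta/\sqrt{d_0}\|^2}{4d_0}\ge\frac{\#\{j\le d_0:\theta_jw_j\ge0\}}{4d_0^2}. \tag{3}$$

We bound the error averaged over $(J,\theta)$, so we may fix the method's seed. Let $\phi^\kappa$ be its privatizer in block $\kappa$. For $j\notin J$, define

$$a_j=\frac1K\sum_{\kappa=1}^K\mathbb E_{I,\omega}\big\|\phi^\kappa_j(\tau1_{I\cup\{j\}})\big\|^2,$$

where $I$ is a fresh uniform $k$-subset of $J$. This is the share of the clipping budget that $j$ receives when it is the signal. It is a function of $J$, $j$ and the block sums. From now on, $j$ is uniform in $[d_0]\setminus J$.

**Step 2: The share is small in a symmetric experiment.** Put $J^+=J\cup\{j\}$ and run the method on $P_{J^+,\theta}$. Given $J^+$, $\theta$ and the block sums, $j$ is uniform in $J^+$. Hence, given also $I\cup\{j\}$, it is a uniform element of that set.

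Since $\sum_l\|\phi^\kappa_l\|^2\le1$, we get $\mathbb Ea_j\le1/(k+1)$. In this experiment, therefore, $\Pr(a_j>10/k)\le0.1$.

**Step 3: Block sums barely distinguish the experiments.** Fix $J^+$, $\theta$ and a diagonal privatizer $\phi$. The law $P_{J^+\setminus\{j\},\theta}$ is $P_{J^+,\theta}$ conditioned on $j\notin I$. Apply Lemma 1 with $X=\phi(g)$, $g\sim P_{J^+,\theta}$, $M=B$ and $v=S$. Write $\Delta_{r,j}$ for the moment differences.

For $r=1$, use Lemma 3 with $\psi(I)=\mathbb E[\phi(g)\mid I]$. Because $\phi$ is diagonal, the uniform sign of $g_l$ cancels the mean of $\phi_l(g)$ unless $l$ is the signal index. Thus $\|\psi_l\|\le1/d_0$ for $l\le d_0$, and $\|\psi\|^2\le1/d_0$.

For $r\ge2$, use $\psi(I)=\mathbb E[(X-\mu)^{\otimes r}\mid I]$, which has norm at most $2^r$. Together these give

$$\sum_{j\in J^+}\|\Delta_{1,j}\|^2\le\frac{2k}{md_0},\qquad\sum_{j\in J^+}\|\Delta_{r,j}\|^2\le\frac{2k}m4^r.$$

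These bounds hold for every diagonal $\phi$, and so along every history of block sums. Average over $j$, sum over blocks and use $KB^2/S^2=N^2$:

$$\mathbb E_j\sum_\kappa H_\kappa^2\le\frac{2kN^2}{m^2}\Big(\frac1{d_0}+\frac{e^4}{S^2}\Big)\le\frac{2(1+e^4)}{10^6}\le\frac1{2000}.$$

Apply Lemma 2 with $\mathbb P$ the law under $J^+$, and then Markov's inequality. The average total variation distance between the two laws of the block sums is at most $0.2$. With Step 2, this shows that on the hard instance

$$\Pr(a_j>10/k)\le0.3. \tag{4}$$

**Step 4: A small share hides the sign.** Fix $J$, $\theta$ and $j\notin J$. Compare the laws of all $T$ releases before and after flipping $\theta_j$.

Couple the two gradients, and the randomness $\omega$, by using the same random choices. The privatized gradients differ only if $j$ is the signal index, which has probability $1/d_0$. Their distance is then $2\|\phi_j(\tau1_{I\cup\{j\}})\|$.

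For vectors of norm at most $2$, telescoping gives $\|x^{\otimes r}-y^{\otimes r}\|\le r2^{r-1}\|x-y\|$. Hence

$$\|\Delta_r\|^2\le\frac{r^24^r}{d_0^2}\,\mathbb E_{I,\omega}\big\|\phi_j(\tau1_{I\cup\{j\}})\big\|^2.$$

Apply Lemma 1 with $M=b$ and $v=\sigma$. Since $\sum_rr^24^r/r!=20e^4$,

$$\sum_tH_t^2\le20e^4N^2a_j/d_0^2.$$

This is below $1/200$ when $a_j\le10/k$. By Lemma 2 and (4), the average total variation distance is at most $0.4$.

Pairing each $\theta$ with its flip now gives $\Pr(\theta_j\hat w_j\ge0)\ge(1-0.4)/2=0.3$. At least $d_0/2$ coordinates lie outside $J$. By (3), the average error is at least $0.0375/d_0=\Omega(\sqrt k/N)$. Some $(J,\theta)$ attains this average, which proves the theorem. $\blacksquare$

*Dataset form.* Take $d_0$ examples with losses $f_i(w)=\tau\theta_iw_i$. Let the stochastic gradient of $f_i$ be $P_{J,\theta}$ conditioned on signal index $i$. It is unbiased, and uniform sampling with replacement reproduces $P_{J,\theta}$ exactly.

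### A.3 Proof of Theorem 4

Take $k=\lfloor(N/K)^{2/5}\rfloor$, $d_0=\lceil2000N/\sqrt k\rceil$ and $\tau=1/(2\sqrt{d_0})$. Draw independent uniform $k$-subsets $I_1,\dots,I_K$ of $[d_0]$. Generate gradients as in Step 1, but with $I=I_\kappa$ throughout block $\kappa$. The objective has the same form as before.

Let $J=\bigcup_\kappa I_\kappa$. Since $k|J|\le Kk^2\le N/\sqrt k\le d_0/2000$, the same choice of $D$ satisfies Assumption 2.

Let $j$ be uniform in $[d_0]$. Define $a_j$ with $I_\kappa$ in its $\kappa$-th term, and set that term to zero if $j\in I_\kappa$. The privatizer $\phi^\kappa$ is independent of $(I_\kappa,j)$, so the symmetry of Step 2 gives $\mathbb Ea_j\le1/(k+1)$. Therefore

$$\Pr(j\in J\text{ or }a_j>10/k)\le\tfrac1{2000}+0.1\le0.3.$$

Outside this event, the Hellinger bound of Step 4 applies. The rest of that step gives error $\Omega(1/d_0)=\Omega(N^{-4/5}K^{-1/5})$. $\blacksquare$

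## Appendix B: Proofs of the Upper Bounds

For a class $c=(\tau,\ell,k)$, let $R_c$ count the sampled gradients with $y^c(g)\ne0$ over the whole run. Let $A_{c,j}$ count those with $y^c_j(g)\ne0$. Put

$$r_c=\bar\sigma\sqrt{kT}=\bar S\sqrt{kK}.$$

This is the count at which a coordinate becomes visible above the noise.

### B.1 The promotion test

**Lemma 4.** For every overfull $c$ and every $j$,

$$\Pr((c,j)\text{ ever fires})\lesssim\min\{1,\mathbb EA_{c,j}/r_c\}+2^{-20L}.$$

If $k\le K$, then also $\mathbb EA_{c,j}\lesssim(S+B/S)\,r_c$.

*Proof.* Drop the indices $c,j$. In block $\kappa$, write $z_\kappa=U_\kappa+Z_\kappa$, where $Z_\kappa$ is the standard Gaussian noise. Let $A^\kappa$ be the count within that block, and let $\mathbb E_\kappa$ condition on the earlier blocks.

The iterates within a block do not use its masks or probes. Given the past, its gradients are therefore independent of its masks, probe signs and probe noise. A gradient with $y^c_j\ne0$ has its probe at $j$ with probability at most $1/k$ and at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. The probe signs are independent, so

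$$\frac{\mathbb E_\kappa A^\kappa}{ek\bar S^2}\le\mathbb E_\kappa U_\kappa^2\le\frac{\mathbb E_\kappa A^\kappa}{k\bar S^2}. \tag{5}$$

Since $U_\kappa=0$ when $\xi_\kappa=0$, the increment of $V$ is

$$\xi_\kappa(Z_\kappa^2-1)+2Z_\kappa U_\kappa+U_\kappa^2.$$

The first two terms are martingale differences.

If the pair fires, a partial sum of one of the three terms reaches $\Theta_k/3$. For $\alpha=\min\{1/4,\sqrt{k/K}\}$ we have $\mathbb Ee^{\alpha\xi(Z^2-1)}\le1+4\alpha^2/k$. Doob's inequality bounds the probability for the first term by $e^{4-\lambda/12}\le2^{-20L}$. The inequalities of Kolmogorov and Markov bound the other two by

$$\Big(\frac{36}{\Theta_k^2}+\frac3{\Theta_k}\Big)\,\mathbb E\sum_\kappa U_\kappa^2\le\frac{39\,\mathbb EA}{k\bar S^2\Theta_k}\le\frac{39\,\mathbb EA}{r_c}.$$

This proves the first claim.

For the second, let $\kappa^*$ be the first block in which the pair fires, or $K$ if there is none. After firing, $(\tau,j)$ has level at least $k>\ell$, so $A$ stops growing. Optional stopping and (5) give $\mathbb EV_{\kappa^*}\ge\mathbb EA/(ek\bar S^2)$.

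On the other hand, $V_{\kappa^*}\le\Theta_k+\max_\kappa z_\kappa^2$. Each $z_\kappa$ is sub-Gaussian with variance proxy $1+B/\bar S^2$, so $\mathbb E\max_\kappa z_\kappa^2\lesssim1+B/\bar S^2$. For $k\le K$, we conclude that

$$\mathbb EA\lesssim S^2\sqrt{kK}+kB\lesssim(S+B/S)\,r_c.\qquad\blacksquare$$

### B.2 Few coordinates are visible in each class

**Lemma 5.** With $\rho$ as in Theorem 2, every class satisfies

$$\tau^2k\;\mathbb E\sum_j\min\{1,A_{c,j}/r_c\}\lesssim\rho^2. \tag{6}$$

*Proof.* Define

$$\Phi_c=\sum_j\min\{1,\mathbb EA_{c,j}/r_c\},\qquad\Gamma_c=\tau^2k^2\,\mathbb ER_c/r_c.$$

By Jensen's inequality, the left side of (6) is at most $\tau^2k\Phi_c$.

For $x>0$, call $j$ *$x$-heavy* if $D_j^2>\tau^2x$. By Assumption 2, at most $1/(\tau^2x)$ coordinates are $x$-heavy, and each $y^\tau(g)$ has at most $x$ nonzeros elsewhere. Hence

$$\Phi_c\le\frac1{\tau^2x}+\frac{x\,\mathbb ER_c}{r_c}.$$

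Also, $A_{c,j}>0$ requires $D_j\ge\tau$, so $\Phi_c\le1/\tau^2$. Optimizing $x$ gives

$$\tau^2k\Phi_c\le\min\{k,2\sqrt{\Gamma_c}\}. \tag{7}$$

A nonzero $y^c(g)$ requires $\tau k/2<\|g\|_1\le1$. Together with $R_c\le bT$, this gives

$$\Gamma_c\le4N/\sqrt k. \tag{8}$$

By (7) and (8), $\tau^2k\Phi_c\le4N^{2/5}$ for every class.

*Overfull classes.* Each gradient counted by $R_c$ has more than $k/4$ nonzeros of $y^c$ among the $(k/4)$-heavy coordinates. There are at most $4/(\tau^2k)$ such coordinates. Double counting gives

$$\Gamma_c\le16\max_j\mathbb EA_{c,j}/r_c. \tag{9}$$

For $k\le K$, Lemma 4 yields $\Gamma_c\lesssim S+B/S$. For $k>K$, (8) yields $\Gamma_c\le4N/\sqrt K=4B/S$. Since $S+B/S=\sqrt s\,(\sigma+b/\sigma)$, we obtain $\tau^2k\Phi_c\lesssim\rho^2$.

*Other classes.* Suppose $k\le\ell$. A coordinate with $A_{c,j}>0$ reached level $\ell$ by firing in some overfull class $c'=(\tau,\ell',\ell)$. By Lemma 4 and the previous case, the expected number of such coordinates is

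$$\lesssim\sum_{c'}\big(\Phi_{c'}+d\,2^{-20L}\big)\lesssim\frac{\rho^2}{\tau^2\ell}.$$

Since $k\le\ell$, this proves (6). $\blacksquare$

### B.3 Proof of Theorem 2

We use only (6), $\rho\ge1$ and the choice of $\eta$. Put

$$X_c=\nu_c^2T\sum_j\min\{1,A_{c,j}/r_c\}.$$

Since $\nu_c^2T=2Q\tau^2kT^2/N^2$, inequality (6) gives $\mathbb EX_c\lesssim\eta^{-2}$. Also $G\sqrt T\le\eta^{-1}$ and $T/N\le\eta^{-1}$.

Let $w^*$ be a minimizer. Projection is nonexpansive, so telescoping gives

$$\sum_t\langle\hat g^t,w^t-w^*\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|\hat g^t\|^2.$$

The batch mean gradient differs from $\sum_cu^{t,c}$ by at most $\sqrt d\,2^{-L}\le1/N$ in norm. The used pairs are chosen before the release, so the noise in $\hat g^t$ is centered. The noiseless part of $\hat g^t$ is bounded coordinate-wise by $b^{-1}\sum_i|g^{i,t}|$, and so has norm at most $G$. By convexity,

$$\mathbb E\sum_t\big(F(w^t)-F(w^*)\big)\le\frac3\eta+\sum_c\mathbb E\Big[\frac\eta2\nu_c^2M_c+E_c\Big]. \tag{10}$$

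Here $M_c$ counts the $(t,j)$ for which $(c,j)$ is used at step $t$, and

$$E_c=\sum_{(t,j)\text{ skipped}}u^{t,c}_j\,(w^t_j-w^*_j).$$

Each running sum weights $\tilde u^{t,c}_j$ by a predictable number in $[-1,1]$. By the Gaussian maximal inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-2^{-20L}$ on which the noise in every running sum always stays below $\lambda\nu_c\sqrt T$. The noiseless part of either sum is at most

$$\tau A_{c,j}/b=\nu_c\sqrt T\,A_{c,j}/r_c. \tag{11}$$

**Noise from used pairs.** On $\mathcal E$, (11) shows that a pair can open only if $A_{c,j}\ge r_c$. The number $O_c$ of opened pairs therefore satisfies $\nu_c^2TO_c\le X_c$. At each step, at most $\gamma_c^{-2}$ coordinates have $|w^t_j|>\gamma_c$. Thus

$$\nu_c^2M_c\le X_c+\eta^{-2}.$$

**Bias from skipped pairs.** Let $o_j$ be $|u^{t,c}_j|$ at the step where $(c,j)$ opens, and zero if it never opens. The vector $o$ has at most $O_c$ nonzeros, and $\|o\|^2\le\sum_t\|u^{t,c}\|^2\le G^2T$.

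On $\mathcal E$, both noiseless sums are at most $3\lambda\nu_c\sqrt T$ in absolute value before the opening step. With (11), their final absolute values are at most

$$\beta_j=3\lambda\nu_c\sqrt T\,\min\{1,A_{c,j}/r_c\}+o_j.$$

By Cauchy–Schwarz,

$$E_c\le\sum_j\beta_j(\gamma_c+|w^*_j|)\le3\lambda\eta X_c+\eta G\sqrt{TX_c}+3\lambda\sqrt{X_c}+G\sqrt T.$$

**Conclusion.** Off $\mathcal E$, we still have $E_c\le2GT\le2\sqrt T/\eta$ and $\nu_c^2M_c\le\nu_c^2Td\lesssim2^{2L}\eta^{-2}$. These terms are negligible after multiplying by $2^{-20L}$.

Since $\mathbb EX_c\lesssim\eta^{-2}$, the right side of (10) is $\lesssim\eta^{-1}$. Divide by $T$ and apply Jensen's inequality to the averaged iterate. $\blacksquare$

### B.4 Proof of Theorem 3

Replace $x^c(g)$ by $|y^c(g)|/\sqrt k$ in (1). The norm is still at most one. Let $V_{c,j}$ be $\sqrt{2Qk}$ times the sum of this component of the releases over completed blocks. It equals the running count plus a Gaussian random walk with final variance $r_c^2$. Let an overfull pair fire when $V_{c,j}\ge2\lambda r_c$.

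Except with probability $2^{-20L}$, the walk stays within $\pm\lambda r_c$. In that case, firing implies $A_{c,j}\ge r_c$. Also $A_{c,j}\le3\lambda r_c+B$, because one block adds at most $B$ to the count.

The first claim of Lemma 4 therefore holds by Markov's inequality, and $\mathbb EA_{c,j}\lesssim r_c+B$ for every $k$. Since $B/r_c\le N/(K\sqrt k)$, inequalities (7) and (9) give, for overfull classes,

$$\tau^2k\Phi_c\lesssim\min\Big\{k,\;1+\sqrt{N/(K\sqrt k)}\Big\}\le1+(N/K)^{2/5}.$$

The other classes are handled as in Lemma 5. Thus (6) holds with $\rho=1+(N/K)^{1/5}$, and Appendix B.3 applies with the corresponding $\eta$. $\blacksquare$

### B.5 Proof of Corollary 2

Run Algorithm 1 with $b=s=1$, sampling one example uniformly at each step. We follow the privacy accounting of [6].

The sensitivity is at most $2$. For $\sigma=C\sqrt{\log(n/\delta)}$ with $C$ large, the Gaussian mechanism is $(1/2,\delta/(2n))$-DP in the sampled example. Subsampling makes each step $(1/n,\delta/(2n^2))$-DP in the dataset. By advanced composition [10], $T$ steps are DP with parameters

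$$\Big(\frac{\sqrt{2T\log(2/\delta)}}n+\frac{2T}{n^2},\;\;\frac\delta2+\frac{T\delta}{2n^2}\Big).$$

These are at most $(\varepsilon,\delta)$ for $T=\lfloor c\,\varepsilon^2n^2/\log(2/\delta)\rfloor$ with a small constant $c$.

If $N=\sqrt T/\sigma<1$, then $\varepsilon n=O(\log(n/\delta))$ and returning zero meets the bound. Otherwise $N=\Omega(\varepsilon n/\log(n/\delta))$ and $\rho\le(2\sigma)^{1/4}$, so Theorem 2 gives the claim. $\blacksquare$
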